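# Three Memories Can Defeat Linear Quantum Annealing of the Hopfield Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the transverse field Hopfield model with $N$ qubits and a fixed number $p$ of random binary patterns. The field is lowered linearly during a time $T$, starting from the paramagnetic ground state. A time $T\sim N$ has been predicted to suffice for all $p<\log_2N$. We prove that every $T\gg N$ succeeds for $p\le2$, and that this already fails at $p=3$. For each fixed $p\ge3$ and a positive fraction of samples, the probability of ending exactly in any stored pattern or its negative tends to zero throughout $N\ll T\le e^{cN^{1/4}}$. This fraction approaches one for large fixed $p$. The exponent $1/4$ is sharp: $T=e^{CN^{1/4}}$ suffices for all but an arbitrarily small fraction of samples.

## I. Introduction

The Hopfield network [1,2] stores binary patterns as low energy states of an Ising system. Its transverse field version [3] is a natural test case for quantum annealing [4], since it is disordered and frustrated while its target states are known. Up to a constant, the Hamiltonian with Hebb couplings is

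$$H(\Gamma)=-\frac N2|\hat m|^2-\Gamma\sum_{i=1}^N\sigma_i^x,\qquad \hat m=\frac1N\sum_{i=1}^N\xi_i\sigma_i^z .\tag{1}$$

Here $\xi_i=(\xi_i^1,\dots,\xi_i^p)$, and the $\xi_i^\mu$ are independent unbiased signs.

Xie and Kamenev [5] analyzed this model for $p<\log_2N$ by grouping the qubits into large spins. They found a sequence of avoided crossings, each with the gap $N^{-1/3}$ of the Lipkin-Meshkov-Glick (LMG) model [6], and deduced an annealing time $T\sim N$. They left open the capacity $p_c$ up to which this picture holds, suggesting that it grows as $\log N$ or as a power of $N$.

Knysh [7] likewise argued that finitely many binary patterns produce no bottleneck beyond the critical point. For two *Gaussian* patterns he found gaps $e^{-cN^{3/4}}$. Finite size corrections for binary patterns were computed by Koh [8]. At extensive $p$, replica theory in the static approximation gives a first order transition into the retrieval phase [3]. Such transitions are a known obstacle to annealing [9]. For fixed $p$, however, the thermodynamic limit has only one transition, and it is continuous.

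In this work we show that the largest number of patterns for which the annealing time is $O(N)$ with high probability is two. For $p\ge3$ the sample fluctuations can create a hysteresis loop of width $N^{-1/2}$ in $\Gamma$. The annealing time is then $\exp\Theta(N^{1/4})$. We bound the final probabilities of the Schrödinger evolution itself, which a small gap alone would not do. In particular, the slow anneal does not just select a suboptimal memory: it outputs none of them exactly.

The mechanism is a competition between two bases. The quadratic part of the energy favors the top eigenvector of the pattern overlap matrix, while the quartic part favors the individual patterns. The effective Hamiltonian of Ref. [5] identifies these two bases, but they differ by a rotation of order one.

We take the large spin representation and its Holstein-Primakoff expansion from Ref. [5]. A random quartic potential like ours appears in the classical model at its critical temperature [10]. The picture of an anneal following a metastable branch is that of Bapst and Semerjian [11] for mean field models without disorder.

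Section II states the theorem and a general proposition on annealing inside a potential well. Sections III and IV treat $p\le2$ and $p\ge3$, and Section V discusses what remains open. The proposition and the matching upper bound are proved in the appendices.

## II. The Quantum Annealing Problem

The system starts in the ground state of $H(2)$ and evolves according to

$$i\partial_t\Psi=H(\Gamma(t))\Psi,\qquad \Gamma(t)=2(1-t/T),\qquad 0\le t\le T .$$

Let $P(T)$ be the probability that a final measurement of the $\sigma^z_i$ gives one of $\pm\xi^1,\dots,\pm\xi^p$. The annealing time $T_{\rm ann}$ is the smallest $T_0$ such that $P(T)\ge0.9$ for all $T\ge T_0$.

Write the overlap matrix as

$$Q=\frac1N\sum_i\xi_i\xi_i^{\mathsf T}=1+\frac G{\sqrt N}.$$

The matrix $G$ is symmetric with zero diagonal. As $N\to\infty$, its entries above the diagonal become independent standard Gaussians. Let $\lambda_1\ge\lambda_2\ge\dots$ be its eigenvalues, and set $\Gamma_c=1+\lambda_1/\sqrt N$.

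After a gauge transformation $\xi_i^1=1$, so $\xi_i$ takes $L=2^{p-1}$ values $K_l$. The $N_l=\nu_lN$ sites with $\xi_i=K_l$ form a cluster. We call the patterns *balanced* if $|N_l-N/L|\le A\sqrt N$ for all $l$. This has probability arbitrarily close to one for a large constant $A$.

**Theorem.** *Fix $p$ and $A$. Let the patterns be balanced and $N$ large.*

*(a) If $p\le2$, then $1-P(T)\le C(N/T)^2$ for all $T>0$.*

*(b) For every $p\ge3$ there is an open set $\mathcal H_p$ of matrices, of Gaussian measure $\pi_p>0$, with $\pi_p\to1$ as $p\to\infty$. If $G$ lies in a fixed compact subset of $\mathcal H_p$, then for all $T>0$*

$$P(T)\le C\left(\frac NT+Te^{-cN^{1/4}}\right)^2 .\tag{2}$$

*(c) If $p\ge3$ and $G$ lies in a fixed compact set of matrices that have a unique longest row, then $1-P(T)\le e^{CN^{1/4}}/T^2$ for all $T>0$.*

The positive constants $c,C$ depend on $p$, $A$ and the compact set. They may change from line to line.

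For $p\ge3$ almost every $G$ has a unique longest row. Hence, for every $\varepsilon>0$, there are $c,C$ such that for large $N$

$$\Pr\left[e^{cN^{1/4}}\le T_{\rm ann}\le e^{CN^{1/4}}\right]\ge\pi_p-\varepsilon .$$

The initial state is positive, by the Perron-Frobenius theorem. It is therefore symmetric within each cluster and even under $\prod_i\sigma_i^x$. The evolution preserves this sector, and we work in it unless stated otherwise.

The proof uses the mean field energy

$$f(m)=\frac12|m|^2-\sum_l\nu_l\,\epsilon_l(m),\qquad \epsilon_l(m)=\sqrt{\Gamma^2+(K_l\cdot m)^2},$$

and the scales

$$\gamma=|\Gamma-\Gamma_c|,\qquad \Omega=\max(\gamma^{1/2},N^{-1/4}),\qquad \omega=\max(\gamma^{1/2},N^{-1/3}).$$

Let $m_*(\Gamma)$ be a continuous family of critical points of $f$ on a subinterval of $[-1/2,4]$. Write $f_*=f(m_*)$, and let $d(m)$ be the distance from $m$ to $\{\pm m_*\}$. We call the family a *well* if, with constants independent of $N$ and $\Gamma$:

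- **(W1)** $|m_*|^2\asymp(\Gamma_c-\Gamma)_+$, and $\epsilon_l(m_*)\ge c$ for all $l$.
- **(W2)** $\nabla^2f(m_*)\ge c\gamma$.
- **(W3)** $f-f_*\ge cd^4$ wherever $d\le\rho\Omega$, for a constant $\rho>0$.

If $p>1$ and the interval comes within $o(N^{-1/2})$ of $\Gamma_c$, we also require $\lambda_1-\lambda_2\ge c$. A well need not be the global minimum of $f$.

A set $D=-D$ of values of $\hat m$ is *admissible* if it contains $\{d\le\rho\Omega/4\}$ and $f-f_*\ge cd^4$ holds on it. Let $H_D$ be the restriction of $H$ to states supported in $D$. Its ground state $\psi(\Gamma)$ is the *local ground state*.

**Proposition.** *Every well has the following properties.*

*(i) Up to a sign and an error $O(e^{-cN^{1/4}})$, the local ground state does not depend on $D$. For each fixed $\rho'>0$, its norm on $\{d\ge\rho'\Omega\}$ is $O(e^{-cN^{1/4}})$. At $\Gamma=0$ it is the even superposition of the configurations $\pm\,{\rm sgn}(\xi_i\cdot m_*)$.*

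*(ii) Let $\Gamma$ move at a constant rate $v$ from $\Gamma_a$ to $\Gamma_b$, both at distance at least $c\Omega^2$ from the ends of the interval. The evolution under the full $H$ takes $\psi(\Gamma_a)$ to $\psi(\Gamma_b)$, up to a phase and an error of norm at most*

$$CN|v|+C|v|^{-1}e^{-cN^{1/4}} .$$

*The second term is absent if the whole space is admissible throughout and is used as $D$.*

The proof is in Appendices A and B.

## III. $p\le2$ case

For $p=1$ one has $\Gamma_c=1$ and

$$f(m)=\tfrac12\left(\sqrt{\Gamma^2+m^2}-1\right)^2-\tfrac12(1+\Gamma^2).$$

The minimum is at $m_*^2=(1-\Gamma^2)_+$. The second derivative there is $1-\Gamma^2$ for $\Gamma<1$ and $1-1/\Gamma$ for $\Gamma\ge1$. Moreover,

$$f-f_*\ge c(m^2-m_*^2)^2\ge cd^4\qquad\text{for all }|m|\le1 .$$

This is a well for which the whole space is admissible, so the Proposition gives part (a).

For $p=2$ the two clusters decouple [5]. Cluster $l$ has the $p=1$ Hamiltonian on $N_l$ qubits at the field $\Gamma/2\nu_l$, multiplied by $2\nu_l$. Applying the Proposition to each cluster, both end fully polarized except with probability $C(N/T)^2$. The four polarized configurations are exactly $\pm\xi^1$ and $\pm\xi^2$. This completes part (a).

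## IV. $p\ge3$ case

### Hysteresis near the critical point

Set $\Gamma=1-s/\sqrt N$ and $m=N^{-1/4}x$. On bounded sets of $(s,x)$, the function $F(x)=N(f+\Gamma)$ and its derivatives agree to order $N^{-1/2}$ with

$$\Phi_s(x)=-\frac12x^{\mathsf T}(s+G)x+\frac38|x|^4-\frac14\sum_\mu x_\mu^4 .$$

Put $\lambda=\frac32|x|^2-s$ and $Z={\rm diag}(x_\mu^2)$. The critical point equation and the Hessian are

$$(G+Z)x=\lambda x,\qquad \nabla^2\Phi_s=\lambda-G-3Z+3xx^{\mathsf T}.\tag{3}$$

A *stable branch* is a continuous curve of critical points with positive definite Hessian. We define $\mathcal H_p$ as the set of $G$ with $\lambda_1>\lambda_2$ for which some $s_0>-\lambda_1$ has the following three properties.

1. There is a stable branch $x^0(s)$ on $(-\lambda_1,s_0]$ with $x^0\to0$ as $s\downarrow-\lambda_1$.
2. For each $\mu$ there is a stable branch $x^\mu(s)$ on $[s_0,\infty)$ with $x^\mu/\sqrt{2s}\to e_\mu$ as $s\to\infty$. Here $e_\mu$ is the coordinate vector.
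3. $x^0(s_0)\ne\pm x^\mu(s_0)$ for every $\mu$.

Thus at $s_0$ the minimum that descends from the paramagnet coexists with all the minima that lead to memories. We now check that these branches give wells at finite $N$. Let $\tau=s+\lambda_1=\sqrt N(\Gamma_c-\Gamma)$, and choose a small constant $\tau_0$ and a large constant $s_1$.

*Paramagnetic range, $\tau\le-\tau_0$.* Here $\nabla^2f\ge1-Q/\Gamma\ge\gamma/\Gamma$ everywhere, so $m_*=0$ is a well. At $\Gamma=2$ the whole space is admissible. The local ground state there is thus the initial state.

*Critical range, $|\tau|\le\tau_0$.* Write $x=qe+x_\perp$, where $e$ is the top eigenvector of $G$. In a small fixed neighborhood of the origin, $F$ is uniformly convex in $x_\perp$. Its minimizer $x_\perp=Y(q)$ is odd and $O(q^3)$. Hence $F(q,Y(q))=g(q^2)$ for a smooth function $g$ with

$$g'(0)=-\frac\tau{2\Gamma},\qquad g''(0)=\frac1{4\Gamma^3}\sum_l\nu_l(K_l\cdot e)^4\ge c .$$

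In a small enough neighborhood $g''\asymp1$. The minimum is therefore at $q_*^2\asymp\tau_+$, and

$$F-F_*\ge c(q^2-q_*^2)^2+c|x_\perp-Y(q)|^2 .$$

This gives (W1) and (W3). The second derivative of $g(q^2)$ at $q_*$ is $\asymp|\tau|$. It is the Schur complement of the transverse block of the Hessian, which gives (W2). The neighborhood contains no other nonzero critical points.

*Memory range, $s\ge s_1$ and $\Gamma\ge-1/2$.* Put $\bar m=\sqrt{1-\Gamma^2}\asymp\Omega$. At $m=\bar me_\mu$ every $\epsilon_l$ equals one, and

$$\nabla f=-\frac{\bar m\,Ge_\mu}{\sqrt N},\qquad \nabla^2f=\bar m^2-\frac{\Gamma^2G}{\sqrt N}=\bar m^2\left[1+O(1/s_1)\right].$$

On a ball of radius $c\bar m$ around this point the third derivatives are $O(\bar m)$, so $\nabla^2f\ge\bar m^2/2$ there. The ball contains a unique critical point $m_*^\mu$, and it forms a well. Taylor expansion gives

$$|m^\mu_*-\bar me_\mu|\le\frac C{\bar m\sqrt N},\qquad Nf(m_*^\mu)=-\frac N2(1+\Gamma^2)-\frac12|Ge_\mu|^2+O(1/s_1).\tag{4}$$

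At $\Gamma=0$ the local ground state is $|\mu\rangle=(|\xi^\mu\rangle+|{-\xi^\mu}\rangle)/\sqrt2$.

The same argument applies to $\Phi_s$. At $x=\sqrt{2s}\,e_\mu$ its gradient is $-Gx$ and its Hessian is $2s-G$. Its third derivative has norm at most an absolute constant times $|x|$. So there is an absolute constant $C_0$ such that, for $s\ge C_0\|G\|$, the branch $x^\mu$ exists, is unique, and satisfies

$$(x^\mu_\mu)^2\ge\tfrac12|x^\mu|^2 .\tag{5}$$

*Remaining ranges.* These are compact intervals of $s$ on which the branches are nonzero and nondegenerate. The implicit function theorem turns them into wells of $f$ and extends them slightly past $s_0$. They join the wells above by local uniqueness. The same reasoning shows that $\mathcal H_p$ is open and that all constants are uniform on its compact subsets.

### Proof of Eq. (2)

Let $\Gamma_0=1-s_0/\sqrt N$. Let $\psi^0$ and $\psi^\mu$ be the local ground states at $\Gamma_0$ on the branches $x^0$ and $x^\mu$. Denote by $U_1$ the evolution from $\Gamma=2$ to $\Gamma_0$, and by $U_2$ the rest of the evolution. By the Proposition,

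$$U_1\Psi(0)\approx\psi^0,\qquad U_2\psi^\mu\approx|\mu\rangle ,$$

up to phases and errors of size $\delta=C(N/T+Te^{-cN^{1/4}})$. Since $U_2$ is unitary,

$$|\langle\mu|U_2U_1\Psi(0)\rangle|\le|\langle\psi^\mu|\psi^0\rangle|+2\delta .$$

The two wells are a distance at least $c\Omega$ apart, so the overlap on the right is $O(e^{-cN^{1/4}})$. The final state is even, so $P(T)=\sum_\mu|\langle\mu|\Psi(T)\rangle|^2$. This proves Eq. (2). We did not need to know what happens to the state after its own branch ends.

### Three patterns suffice

Let $G_{12}=G_{13}=G_{23}=1$, with all other entries above the diagonal zero. For $p=3$ this describes three patterns whose pairwise overlaps all equal $N^{-1/2}$. The top eigenvalue $\lambda_1=2$ is simple. We show that $G\in\mathcal H_p$, with $s_0=14/5$.

By Eq. (3), the branch leaving the paramagnet is the symmetric mixture

$$x^0=\alpha(1,1,1,0,\dots,0),\qquad \alpha^2=\tfrac27(s+2).$$

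Its Hessian eigenvalues are $7\alpha^2$, then $3-2\alpha^2$ twice, and $2+\alpha^2$ with multiplicity $p-3$. It is stable for $-2<s<13/4$.

The branch leading to the first memory is $x^1=\alpha(1,t,t,0,\dots,0)$, where now

$$\alpha^2=\frac1t+\frac1{1+t},\qquad \lambda=\alpha^2+2t,\qquad s=1+\frac{1+8t^3}{2t(1+t)},\qquad 0<t\le\frac14 .$$

Substitution verifies Eq. (3). The derivative $ds/dt$ has the sign of $8t^4+16t^3-2t-1<0$, so $s$ decreases from $\infty$ to $14/5$.

The Hessian equals $\lambda>0$ on the last $p-3$ coordinates, and $\lambda+1-3\alpha^2t^2>0$ along $e_2-e_3$. In the basis $e_1$, $(e_2+e_3)/\sqrt2$ it is

$$\begin{pmatrix}\lambda&\sqrt2(3\alpha^2t-1)\\ \sqrt2(3\alpha^2t-1)&\lambda-1+3\alpha^2t^2\end{pmatrix}.$$

Since $\lambda\ge4.8$ and $1\le\alpha^2t\le1.2$, the determinant is at least $4.8\cdot3.8-2(2.6)^2>0$. So the branch is stable.

The branches $x^2$ and $x^3$ follow by symmetry. For $\mu>3$ the point $\sqrt{2s}\,e_\mu$ is critical, with Hessian $2s-G>0$. None of these points equals $\pm x^0$ at $s_0=14/5<13/4$. Thus the open set $\mathcal H_p$ is nonempty, and $\pi_p>0$ for every $p\ge3$.

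### Hysteresis is typical for large $p$

In this subsection all constants are absolute. The set $\mathcal H_p$ is invariant under positive rescaling of $G$. We may therefore take $G$ Gaussian with off-diagonal variance $1/(p-1)$. Put $\eta=p^{-3/4}$ and $z=\lambda_1+i\eta$. We use two published results, both of which allow a zero diagonal.

- The pair $p^{2/3}(\lambda_1-2,\lambda_2-2)$ converges in law to its limit for the Gaussian orthogonal ensemble [12]. The two limiting points are almost surely distinct. The same holds at the lower edge.
- With probability tending to one, every diagonal entry of $(G-E-i\eta)^{-1}$ is within $o(1)$ of the Stieltjes transform of the semicircle law, uniformly for $|E|\le10$ [13, Theorem 2.3].

The imaginary part of that transform vanishes at the edge $E=2$. So for any fixed $\delta>0$, with probability tending to one,

$$\|G\|\le3,\qquad \lambda_1-\lambda_2\ge\eta/\delta,\qquad \max_\mu{\rm Im}\,(G-z)^{-1}_{\mu\mu}\le\delta .$$

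We have $|(G-z)^{-1}e_\mu|^2=\eta^{-1}{\rm Im}\,(G-z)^{-1}_{\mu\mu}$. By the Cauchy-Schwarz inequality, every real vector $u$ then satisfies

$$\|u\|_\infty^2\le\frac\delta\eta\,|(G-z)u|^2 .\tag{6}$$

Take $s_0=3C_0$ and $\delta$ small. Follow $x=x^0(s)$ for $s\le s_0$ as long as two conditions hold: $u=x/|x|$ is a top eigenvector of $G+Z$, and $\|u\|_\infty^2\le\eta$. Both hold near $s=-\lambda_1$, by Eq. (6). While they hold,

$$0\le Z\le\eta|x|^2,\qquad 0\le\lambda-\lambda_1\le\eta|x|^2,\qquad \tfrac23(s+\lambda_1)\le|x|^2\le s+\lambda_1\le C .$$

The top eigenvalue of $G+Z$ is then isolated by at least $\eta/2\delta$. Equation (3) gives

$$\nabla^2\Phi_s\ge\min(\eta/2\delta,\,3|x|^2)-2\eta|x|^2>0 .$$

Also $|(G-z)u|\le C\eta$, so Eq. (6) improves the second condition to $\|u\|_\infty^2\le C\delta\eta\le\eta/2$. The branch therefore continues, with both conditions intact, up to $s_0$.

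At $s_0$ all the memory branches exist and obey Eq. (5), whereas $\|u\|_\infty^2\le\eta<1/2$. Hence $G\in\mathcal H_p$, and $\pi_p\to1$. This completes part (b). Part (c) is proved in Appendix C.

## V. Conclusions and Outlook

For a fixed number of random patterns, the annealing time is $O(N)$ with probability tending to one exactly when $p\le2$. From $p=3$ on, it is $\exp\Theta(N^{1/4})$ for a positive fraction of samples, and for most samples when $p$ is large. Thus the exponents of the critical point do not determine the annealing time, even when the thermodynamic limit has a single continuous transition.

The theorem is asymptotic. We have not estimated its constants, and the effect may require very large $N$ to be seen. It concerns exact recovery by a slow linear schedule. It does not cover sweeps with $T\lesssim N$, tailored nonadiabatic schedules, or classical correction of the output.

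A natural next question is how many bits of the output are wrong. The action released when the mixture branch ends suggests a number of order $N^{1/4}$, but we have not proved this.

## Appendix A: Local gap in a well

Throughout, $D$ is admissible, and $o(\cdot)$ is uniform in $\Gamma$. "Negligible" means smaller than every power of $1/N$. We use the standard tools of exponential weights [14] and smooth localization [15].

The operator $h_i=\xi_i\cdot\hat m-p\sigma_i^z/N$ does not act on spin $i$. Hence $h_i\sigma_i^z+\Gamma\sigma_i^x\le(\Gamma^2+h_i^2)^{1/2}$, and

$$H=\frac N2|\hat m|^2-p-\sum_i(h_i\sigma_i^z+\Gamma\sigma_i^x)\ge Nf(\hat m)-p-C(|\hat m|+\Omega).\tag{A1}$$

Here we used that the derivative of $(\Gamma^2+h^2)^{1/2}$ is at most $\min(1,|h/\Gamma|)$ in modulus, and that $\Omega\ge1/2$ when $|\Gamma|\le1/2$.

Now $|m|\le d+C\Omega$, and $Cd\le\frac c2Nd^4+C'N^{-1/3}$. It follows that

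$$H_D\ge Nf_*-p-C\Omega+cNd^4 .\tag{A2}$$

**Lemma 1.** *Suppose $r\le C$, $\Omega=o(Nr^4)$ and $E\le Nf_*-p+o(Nr^4)$. There is a function $\theta(m)\ge0$ that changes by $O(1)$ under a spin flip and is at least $cNr^3$ for $d\ge3r/4$, such that every $\varphi$ supported in $D$ obeys*

$$\|e^\theta\varphi\|\le C\|\varphi\|+N\|e^\theta(H_D-E)\varphi\| .$$

*Proof.* Take $\theta=c_1Nr^2\min\{(d-r/2)_+,r/4\}$ with $c_1$ small. A flip changes $\theta$ by $\Delta\theta=O(c_1r^2)$. In the Hermitian part of $e^\theta H_De^{-\theta}$, each hopping amplitude is multiplied by $\cosh\Delta\theta$. This changes $H_D$ by at most $Cc_1^2Nr^4$ in norm. Since $\theta=0$ for $d\le r/2$, Eq. (A2) gives

$${\rm Re}\langle e^\theta\varphi,e^\theta(H_D-E)\varphi\rangle\ge Nr^4\left(c\|e^\theta\varphi\|^2-C\|\varphi\|^2\right).$$

The Cauchy-Schwarz inequality and $Nr^4\ge N^{-1/4}$ finish the proof. ∎

**Lemma 2.** *The two lowest eigenvalues of $H_D$ satisfy $E_1-E_0\ge c\omega$. Let $\kappa=\sqrt{\omega/N}$. If $D$ is also admissible at $\Gamma\pm\kappa$, then*

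$$2E_0(\Gamma)-E_0(\Gamma+\kappa)-E_0(\Gamma-\kappa)\le C\omega .\tag{A3}$$

*Proof.* Let $m_0$ be a critical point of $f$, and write $\epsilon_l=\epsilon_l(m_0)$. Quantize cluster $l$ along its mean field, with Holstein-Primakoff bosons $a_l=(y_l+ik_l)/\sqrt2$. Put

$$n_l=a_l^\dagger a_l,\qquad n=\sum_ln_l,\qquad b_l=(1-n_l/N_l)^{1/2}a_l .$$

Let $B$ be the $p\times L$ matrix with columns $B_l=\Gamma\sqrt{\nu_l}\,K_l/\epsilon_l$. On states symmetric within clusters one has exactly

$$H=Nf(m_0)+2\sum_l\epsilon_ln_l-\tfrac12|W|^2,\tag{A4}$$

$$W=\sqrt N(\hat m-m_0)=\sum_l\left[B_l(b_l+b_l^\dagger)-\frac{2(K_l\cdot m_0)}{\epsilon_l\sqrt N}K_ln_l\right].$$

Replacing $W$ by $W_0=\sqrt2By$ turns $H-Nf(m_0)$ into

$$H_2=\sum_l\epsilon_l(k_l^2+y_l^2-1)-|By|^2 .$$

In each of two overlapping regimes we construct a number $\mathcal E$, a cutoff $\Lambda$ with $1/\omega\ll\Lambda\ll N$, and an oscillator Hamiltonian $\mathcal L\ge0$. The operator $\mathcal L$ has ground energy zero and gap at least $c\omega$, taken in the even sector if $m_0=0$. Its ground state has $\langle n\rangle=o(\Lambda)$. On vectors with $n\le\Lambda$ we show that

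$$\pm(H-\mathcal E-\mathcal L)\le o(1)(\mathcal L+\omega).\tag{A5}$$

*Harmonic regime, $\gamma\ge\frac12N^{-0.61}$.* Take $m_0=m_*$ and $\Lambda=N^{0.995}\gamma$. Let $e_2$ be the ground energy of $H_2$. Set $\mathcal L=H_2-e_2$ and $\mathcal E=Nf_*+e_2$.

With $\epsilon={\rm diag}(\epsilon_l)$ one has $\nabla^2f=1-B\epsilon^{-1}B^{\mathsf T}$. So the matrix $M=1-\epsilon^{-1/2}B^{\mathsf T}B\epsilon^{-1/2}$ has the eigenvalues of $\nabla^2f$, together with $L-p$ eigenvalues equal to one. The normal frequencies of $H_2$ are $2w_j$, where the $w_j^2$ are the eigenvalues of $\epsilon M\epsilon$. By (W2), $c\omega\le w_j\le C$.

Since $\epsilon=1+O(\Omega^2)$ and $\nabla^2f=O(\Omega^2)$,

$$e_2=\sum_jw_j-\sum_l\epsilon_l=-p+O(\Omega).$$

Bounding the coordinate and momentum of each normal mode by its energy gives $\gamma(n+1)\le C(\mathcal L+\omega)$. For $\varphi$ with $n\le\Lambda$,

$$\|W_0\varphi\|\le C\|(n+1)^{1/2}\varphi\|,\qquad \|(W-W_0)\varphi\|\le C\left(\sqrt{\frac{\gamma\Lambda}N}+\frac\Lambda N\right)\|(n+1)^{1/2}\varphi\| .$$

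The last bracket is $o(\gamma)$, which proves Eq. (A5).

*Quartic regime, $\gamma\le2N^{-0.61}$.* Take $m_0=0$ and $\Lambda=N^{0.4}$. The nonzero eigenvalues of $B^{\mathsf T}B$ are those of $Q$. Write $y=qw+y_\perp$, where $w$ is its top unit eigenvector. On vectors with $n\le\Lambda$,

$$b_l+b_l^\dagger=\sqrt2y_l-\frac{y_l^3+k_ly_lk_l-2y_l}{2\sqrt2N_l}+O(\Lambda^{5/2}/N^2).$$

Each factor $y_l$ has norm $O(\sqrt\Lambda)$ on such vectors. Therefore, as quadratic forms,

$$H=-N\Gamma+H_2+\frac{U(y)}N+O\!\left(\frac\Lambda N(|k|^2+1)\right),$$

$$U(y)=\sum_l\frac{(B^{\mathsf T}By)_l\,y_l^3}{2\nu_l}=\beta q^4+q^3\,\ell\cdot y_\perp+O(|y|^2|y_\perp|^2).$$

Here $\beta=\frac12\Gamma_c\sum_lw_l^4/\nu_l\asymp1$, and $\ell$ is a bounded vector.

Define $\mathcal E+\mathcal L=-N\Gamma+H_2+\beta q^4/N$. Apart from a constant, this is the sum of transverse oscillators with frequencies at least $cN^{-1/4}$ and the operator

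$$h=\Gamma k_q^2+(\Gamma-\Gamma_c)q^2+\beta q^4/N .$$

Rescaling $q$ by $N^{1/6}$ turns $h$ into $N^{-1/3}(\Gamma k_q^2+\zeta q^2+\beta q^4)$, with $\zeta=N^{2/3}(\Gamma-\Gamma_c)$. The even gap of the bracket is positive and continuous in its parameters. By the harmonic approximation [15], it grows as $|\zeta|^{1/2}$ for $\zeta\to\pm\infty$. So $h$ has even gap $\asymp\omega$, and in the same way its ground energy is

$$-\frac{N(\Gamma_c-\Gamma)_+^2}{4\beta}+O(\omega).\tag{A6}$$

An even state that is odd in $q$ carries a transverse excitation. Thus $\mathcal L$ has the required gap. Completing the square in $q^2$, and bounding each transverse mode by its energy, gives

$$|k|^2\le C(\mathcal L+1),\qquad |y_\perp|^2\le C(N^{1/2}\mathcal L+N^{1/4}),\qquad \frac{q^4}N\le C(\mathcal L+\omega+N\gamma^2).$$

In particular, the ground state has $\langle n\rangle=O(N^{0.39})$. Three error terms remain.

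- The momentum term is $O(N^{-0.6}(\mathcal L+1))$.
- The last term of $U/N$ is at most $C\Lambda|y_\perp|^2/N\le C(N^{-0.1}\mathcal L+N^{-0.35})$.
- For the term linear in $y_\perp$, shifting the transverse oscillators gives, for any $\delta>0$,
$$\pm\frac{q^3\,\ell\cdot y_\perp}N\le\delta\mathcal L+\frac{Cq^6}{\delta N^{3/2}}\le\delta\mathcal L+\frac{CN^{-0.1}}\delta(\mathcal L+\omega+N\gamma^2).$$

In the last line we used $q^6\le C\Lambda q^4$. Note that $N\gamma^2\le CN^{0.085}\omega$, and take $\delta=N^{-0.005}$. Since $\omega\ge N^{-1/3}$, Eq. (A5) follows.

Also $f(m)\ge f(0)-\gamma|m|^2/2\Gamma$, so $f(0)-f_*\le C\gamma^2$. Hence $\mathcal E\le Nf_*-p+CN^{-0.22}$. In both regimes, Lemma 1 therefore applies to all $E\le\mathcal E+\omega$ with $r\asymp\Omega$.

*Upper bound on $E_0$.* Let $\chi$ be a fixed Lipschitz function of $n/\Lambda$, decreasing from one at $n\le\Lambda/2$ to zero at $n\ge\Lambda$. For $X=H$ or $X=\mathcal L$,

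$$\chi X\chi=\tfrac12(\chi^2X+X\chi^2)-\tfrac12[\chi,[\chi,X]],\qquad \|[\chi,[\chi,X]]\|\le C/\Lambda=o(\omega).\tag{A7}$$

Indeed, $X$ changes $n$ by at most four, and its off-diagonal blocks have norm $O(\Lambda)$ for $n\le\Lambda+4$.

Apply $\chi$ to the ground state of $\mathcal L$. By Eqs. (A5) and (A7), the resulting vector $\varphi$ has energy $\mathcal E+o(\omega)$. For every fixed $j$ one has $\|W_\mu^j\varphi\|\le(C\Lambda)^{j/2}$. So the part of $\varphi$ with $|W|>N^{0.001}\sqrt\Lambda$ is negligible, and we remove it. What remains is supported in $D$. If $m_0\ne0$ we add its mirror image, to which $H$ does not couple it. This even trial state gives $E_0\le\mathcal E+o(\omega)$.

*Lower bounds.* Let $\psi_j$ be a normalized eigenvector of $H_D$ with $j\in\{0,1\}$ and $E_j\le\mathcal E+\omega$. By Lemma 1, $(H-E_j)\psi_j$ is negligible. In the quartic regime, Eq. (A2) gives $\langle|W|^2\rangle\le CN^{0.39}=o(\Lambda)$.

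In the harmonic regime, use Lemma 1 with $r^2=N^{-0.01}\gamma$. This is allowed, since $Nr^4\gg\Omega$, and it gives $Nr^3\ge cN^{0.07}$. Replace $\psi_j$ by its normalized restriction to $|m-m_*|\le r$. The original vectors are even, so the restrictions remain orthonormal eigenvectors of $H$ up to negligible errors. On their support $|W|^2\le Nr^2=o(\Lambda)$.

In both regimes Eq. (A4) now yields $\langle n\rangle=o(\Lambda)$, so $\chi\psi_j=\psi_j+o(1)$. By Eq. (A7),

$$\langle\chi\psi_j,(H-\mathcal E)\chi\psi_{j'}\rangle=\left(\tfrac12(E_j+E_{j'})-\mathcal E\right)(\delta_{jj'}+o(1))+o(\omega).$$

For $j=j'=0$, comparison with Eq. (A5) gives $E_0=\mathcal E+o(\omega)$. If $E_1>\mathcal E+\omega$, the gap bound follows at once. Otherwise, choose a combination of $\chi\psi_0$ and $\chi\psi_1$ orthogonal to the ground state of $\mathcal L$. Equation (A5) then gives $E_1\ge\mathcal E+c\omega$.

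*Second difference.* It suffices to prove Eq. (A3) for $\mathcal E$. We have $\kappa\le\omega^2$, and $\kappa\ll\gamma$ in the harmonic regime. So the three points lie in a common regime and have comparable $\omega$.

In the harmonic regime $\partial_\Gamma\nabla f=O(|m_*|)$. Conditions (W1) and (W2) then give

$$|m_*'|\le C\gamma^{-1/2},\qquad f_*''=O(1),\qquad \epsilon_l'=O(1),\tag{A8}$$

where primes denote total derivatives in $\Gamma$. The second difference of $Nf_*$ is thus $O(N\kappa^2)=O(\omega)$. In the quartic regime the same is true of Eq. (A6). In both regimes the squared oscillator frequencies change by $O(\kappa)$, so their zero point energies change by $O(\sqrt\kappa)=O(\omega)$. ∎

## Appendix B: Annealing inside a well

*Part (i) of the Proposition.* Lemma 1 with $r=\rho'\Omega$ gives the localization, because $N\Omega^3\ge N^{1/4}$.

Let $D$ and $D'$ be admissible. The ground state of $H_D$, restricted to $D\cap D'$, is an eigenvector of $H_{D'}$ up to $O(e^{-cN^{1/4}})$. Its energy is $\mathcal E+o(\omega)$, so Lemma 2 identifies it with the ground state of $H_{D'}$.

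At $\Gamma=0$ one has $B=0$ and $e_2=0$. The boson vacuum is the configuration ${\rm sgn}(\xi_i\cdot m_*)$, which is an exact eigenvector with energy $\mathcal E$. Its even superposition is therefore the local ground state.

*Part (ii).* We may assume $N|v|\le1$. Divide the path into pieces of length about $c_2\Omega^2$, with $c_2$ small. By Eq. (A8), $m_*$ moves by at most $C\sqrt{c_2}\,\Omega$ on a piece. So the set $D=\{d\le\rho\Omega/2\}$, frozen at one point of the piece, is admissible on the whole piece. It remains so on a $\kappa$-neighborhood, since $\kappa\ll\Omega^2$. There are $O(1)$ pieces for each dyadic range of $\Omega$.

On one piece write $E=E_0$ and $X=\partial_\Gamma H_D$. Let $\Pi$ project on the real normalized ground state $\psi$, and let $R=(H_D-E)^{-1}(1-\Pi)$. We have $H_D\pm\kappa X\ge E(\Gamma\pm\kappa)$. Together with Eq. (A3), this gives

$$\pm\kappa(X-\bar X)\le H_D-E+C\omega,\qquad \bar X=\frac{E(\Gamma+\kappa)-E(\Gamma-\kappa)}{2\kappa}.$$

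Consider the resolvent of $H_D+\zeta(X-\bar X)$ on a circle of radius $c\omega$ around $E$. By this form bound and the gap, its Neumann series converges for complex $|\zeta|\le c\kappa$ and has norm $O(1/\omega)$. The contour formulas for $\Pi$ and $R$ [16], with Cauchy's estimates, give for fixed $j$

$$\|\partial_\Gamma^j\psi\|\le C\kappa^{-j},\qquad \|\partial_\Gamma^jR\|\le C\kappa^{-j}/\omega .$$

We now use the usual adiabatic expansion [17] to second order:

$$\phi=\psi+v\phi_1+v^2\phi_2,\qquad \phi_1=iR\psi',\qquad \phi_2=iR\phi_1' .$$

With $e'=\langle\psi',R\psi'\rangle$, direct substitution gives

$$iv\phi'-(H_D-E+v^2e')\phi=iv^3\phi_2'-v^2e'(v\phi_1+v^2\phi_2).$$

The scalar $-E+v^2e'$ only produces a phase. Since $|v|/\kappa\omega\le N|v|\le1$, the right side is $O(|v|^3\kappa^{-3}\omega^{-2})$. Its integral over the time $dt=d\Gamma/|v|$, summed over all pieces, is at most

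$$Cv^2N^{3/2}\int\omega^{-7/2}\,d\Gamma\le Cv^2N^2 .$$

At the ends of the pieces $\|\phi-\psi\|\le C|v|N^{1/2}\omega^{-3/2}$. These terms sum to $O(N|v|)$. By part (i), changing $D$ between pieces costs $O(e^{-cN^{1/4}})$ in total.

It remains to replace $H_D$ by $H$. Take $\theta$ from Lemma 1 with $r=\rho\Omega/4$. In the norm $\|e^\theta\cdot\|$, the vector $\psi$ and the operators $X$, $\Pi$, $R$ are bounded by powers of $N$. For $R$ this follows from Lemma 1 and $(H_D-E)R=1-\Pi$. The identities

$$\psi'=-RX\psi,\qquad R'=-R(X-E')R+R^2X\Pi+\Pi XR^2$$

then give $\|e^\theta\phi\|\le N^C$. A spin flip can leave $D$ only from $d\ge3r/4$. Hence $\|(H-H_D)\phi\|\le Ce^{-cN^{1/4}}$.

The total time is $O(1/|v|)$, so Duhamel's formula gives the stated error. If $D$ is the whole space, a single piece suffices and $H_D=H$. ∎

## Appendix C: Lower bound on the global gap

We show that the gap $\Delta$ in the dynamical sector is at least $e^{-CN^{1/4}}$ for all $\Gamma\in[0,2]$, and that the final ground state is a memory. The adiabatic theorem [18] bounds the error in norm by $C(N\Delta_{\min}^{-2}+N^2\Delta_{\min}^{-3})/T$. Part (c) then follows.

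### The range $s\ge s_1$

Here $s_1$ is a large constant. For any $m$ with $|m|\le\sqrt p$, writing $\epsilon_l=\epsilon_l(m)$,

$$f(m)+\frac{1+\Gamma^2}2=\frac1{2L}\sum_l(\epsilon_l-1)^2-\sum_l\left(\nu_l-\frac1L\right)(\epsilon_l-1).$$

The first sum satisfies

$$\sum_l(\epsilon_l-1)^2\ge c\sum_l\left[(K_l\cdot m)^2-\bar m^2\right]^2=cL\Big[(|m|^2-\bar m^2)^2+2\sum_{\mu\ne\nu}m_\mu^2m_\nu^2\Big].$$

Outside balls of radius $\asymp\bar m$ around the points $\pm\bar me_\mu$, this is at least $c\bar m^4$. There it dominates the linear term, because $\bar m^2\ge s_1/\sqrt N$.

By Eq. (A1), the memory wells are thus surrounded by a barrier of height $cN\bar m^4\ge cs_1^2$. For large $s_1$ the proof of Lemma 1 applies to the full $H$ at energies up to $E_0+1$, with $d$ the distance to the nearest well. So the spectrum of $H$ in this range agrees with that of $\bigoplus_\mu H_{D^\mu}$ up to negligible errors. Here the $D^\mu$ are disjoint admissible sets for the $p$ wells.

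Each summand has gap at least $c\omega$ and ground energy $Nf(m_*^\mu)+e_2+o(1)$. By Eq. (4), $\epsilon_l(m_*^\mu)=1+O(N^{-1/2})$, so $e_2$ is independent of $\mu$ up to $O(N^{-1/4})$. The wells are therefore ordered by the row norms $|Ge_\mu|^2$, as in the classical model [19]. For large $s_1$, the well of the longest row is lower than the others by a constant. Hence $\Delta\ge c\omega$, and the ground state at $\Gamma=0$ is the corresponding $|\mu\rangle$.

### The range $s\le s_1$

Here we bound the gap on the full $2^N$-dimensional space, which is enough. Write

$$\tilde H=H+\Gamma N+\frac p2=-\frac1{2N}\sum_{i\ne j}(\xi_i\cdot\xi_j)\sigma_i^z\sigma_j^z+\Gamma I,\qquad I=\sum_i(1-\sigma_i^x).$$

The next estimate is a variational bound of Donsker-Varadhan type, evaluated along a path that gradually randomizes the spins.

**Lemma 3.** *Let $\varphi\ge0$ be a unit vector with $\langle\tilde H\rangle_\varphi\le1$. For $\Gamma,t>0$,*

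$$2^{-N}\sum_\sigma\log\left[2^{N/2}(e^{-t\tilde H}\varphi)(\sigma)\right]\ge-t-\frac{\pi\langle I\rangle_\varphi}{8\Gamma t}.$$

*Proof.* By approximation we may take $\varphi>0$. For $0\le t'\le t$ put $r=1-t'/t$. Sample a configuration from $\varphi^2$, keep each spin independently with probability $r$, and resample the others uniformly. Call the resulting law $\varrho$.

Below, sums run over the edges of the cube, and $\varrho_\pm$ are the values of $\varrho$ at the two ends of an edge. We have

$$\langle I\rangle_{\sqrt\varrho}=\sum(\sqrt{\varrho_+}-\sqrt{\varrho_-})^2=\sum(\varrho_++\varrho_-)\left(1-\sqrt{1-z^2}\right),\qquad z=\frac{\varrho_+-\varrho_-}{\varrho_++\varrho_-}.$$

Consider the edges in direction $i$. Noise on spin $i$ replaces $z$ by $rz$, which multiplies their contribution by at most $r^2$. Noise on the other spins cannot increase it, by joint convexity. So $\langle I\rangle_{\sqrt\varrho}\le r^2\langle I\rangle_\varphi$, and $|z|\le r$ on every edge. The Ising energy is multiplied by exactly $r^2$. Hence $\langle\tilde H\rangle_{\sqrt\varrho}\le1$.

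Let $u=\log(e^{-t'\tilde H}\varphi/\sqrt\varrho)$. The law $\varrho$ evolves by independent flips at rate $1/2tr$, so

$$\frac d{dt'}\sum_\sigma\varrho\,u=-\langle\tilde H\rangle_{\sqrt\varrho}+\sum\left[2\Gamma\sqrt{\varrho_+\varrho_-}\,\big(\cosh(u_+-u_-)-1\big)-\frac{(\varrho_+-\varrho_-)(u_+-u_-)}{2tr}\right].$$

Use $\cosh x-1\ge x^2/2$ and minimize each term over $u_+-u_-$. The derivative is then at least

$$-1-\frac1{16\Gamma t^2r^2}\sum\frac{(\varrho_+-\varrho_-)^2}{\sqrt{\varrho_+\varrho_-}}\ \ge\ -1-\frac{\langle I\rangle_\varphi}{4\Gamma t^2\sqrt{1-r^2}} .$$

The second step uses $(\sqrt{\varrho_+}+\sqrt{\varrho_-})^2\le4\sqrt{\varrho_+\varrho_-}/\sqrt{1-r^2}$. At $t'=0$ we have $u=0$, and at $t'=t$ the law $\varrho$ is uniform. Integration proves the lemma. ∎

For $s\le s_1+1$, $\Gamma\le2$ and $|m|\le\sqrt p$,

$$N(f+\Gamma)\ge-C\sqrt N|m|^2+cN|m|^4\ge-C .$$

So $\tilde H\ge-C$, by Eq. (A1). Applying this at the field $\Gamma-N^{-1/2}$ gives $I\le\sqrt N(\tilde H+C)$ for $s\le s_1$. The ground energy $\tilde E_0$ lies in $[-C,0]$, since the uniform state has energy zero.

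Let $\Delta$ now denote the gap on the full space, and assume $\Delta\le1$. Let $\varphi_+$ and $\varphi_-$ be the normalized positive and negative parts of a real first excited state. The off-diagonal entries of $\tilde H$ are nonpositive, so

$$\langle\tilde H\rangle_{\varphi_\pm}\le\tilde E_0+\Delta\le1,\qquad \langle I\rangle_{\varphi_\pm}\le C\sqrt N .$$

Take $t=N^{1/4}$ and $S=e^{-2t(\tilde H-\tilde E_0)}$. Lemma 3 and Jensen's inequality for the uniform measure give

$$\langle\varphi_+,S\varphi_-\rangle=e^{2t\tilde E_0}\langle e^{-t\tilde H}\varphi_+,e^{-t\tilde H}\varphi_-\rangle\ge e^{-CN^{1/4}} .$$

Jensen's inequality for the spectral measure gives $\langle S\rangle_{\varphi_\pm}\ge e^{-2t\Delta}$. Evaluating $S\le1$ on the unit vector $(\varphi_++\varphi_-)/\sqrt2$, we obtain

$$1\ge e^{-2t\Delta}+e^{-CN^{1/4}} .$$

Therefore $\Delta\ge e^{-CN^{1/4}}$, which completes the proof of part (c).
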